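# Contrastive Network Representation Learning without Linearity, Redundancy or Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning represents a network by features shared between a visible part and a masked part. Existing guarantees assume an incoherent linear factor model, or that masking preserves the label, or a rank condition on the masked part. We prove a guarantee that needs none of these. Suppose only that subnetworks on disjoint node sets are independent given some latent variable. Keep each node visible with probability $p<1/2$, and let a label-free rule hide further nodes. Then a linear probe on $k$ contrastive features predicts every label with risk at most $4\omega_k+\epsilon$ above the Bayes risk of the visible subnetwork with a set $J$ of hubs removed. Here $\omega_k$ is the excess risk of the best $k$ features chosen with knowledge of the model. The size of $J$ is polynomial in $k/\epsilon$ and does not grow with the network. The threshold $1/2$ is sharp for every label-free method, the hubs are unavoidable, and fixed masking can have a constant bias. When edges are conditionally independent and carry bounded information, three views approach the Bayes error of the whole network outside $J$. The proof rests on a matrix-valued analogue of the Dinur–Friedgut theorem on intersecting families.

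## 1 Introduction

Contrastive learning builds features from unlabeled data by matching two views of the same subject. For a network, the views are usually obtained by masking edges or nodes (You et al., 2020). The basic theoretical question is why such features should predict labels that played no part in training.

Our starting point is the work of Dong et al. (2025) on brain connectivity. They model the edges as $x=Q^*z+\xi$, with a latent subject variable $z$ and uncorrelated heteroskedastic noise. Fixed masking is biased in this model (Ji et al., 2023). They show that masking probabilities learned from the data remove the bias when $Q^*$ is incoherent, by an iteration related to heteroskedastic PCA (Zhang et al., 2022). They regard the linear model as a first step, and suggest that adaptive masking is a general principle. Real networks call for such a principle. Their edges are often binary or counts, and edges that share a node share its noise (Levin, 2026).

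The main nonlinear guarantees fall into three groups. The first assumes that a masked view retains almost all information about the label, a condition known as redundancy or label preservation (Kakade and Foster, 2007; Tosh et al., 2021; HaoChen et al., 2021). The bound of Lin and Mei (2025) likewise contains the error that augmentation induces in the label. The second group combines conditional independence with a full rank condition on the masked view (Ando and Zhang, 2007; Lee et al., 2021). The third proves optimality for two conditionally independent and identically distributed views (Johnson et al., 2023). More recently, Cai and Shi (2026) studied how the mask schedule affects identifiability, and Medina Moreira et al. (2026) showed that masked autoencoders can recover a feature that PCA misses.

These results leave the general question open. When the total signal is of constant order, as in Dong et al., a mask discards a constant share of it, so redundancy fails. A rank condition is unavailable for an arbitrary latent variable. Complementary views are also not identically distributed: the visible view may carry information about $z$ that the masked view lacks, and the loss does not reward keeping it.

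In this article, we show that this last obstruction is confined to a bounded number of nodes. Our contributions are as follows.

- We prove an oracle inequality for adaptive masking that holds for all labels at once. It makes no assumption on the latent space, the link functions, rank, coherence or redundancy, and it allows node-level noise.
- For conditionally independent edges, we obtain a classifier that approaches the Bayes error of the whole network outside the hubs.
- We show that no label-free method has such a guarantee once half of the nodes are visible, that the hubs cannot be dispensed with, and that fixed masking can fail.

Several ingredients come from earlier work. The loss is that of HaoChen et al. (2021). Choosing views to minimize shared information is the InfoMin principle of Tian et al. (2020), applied to graphs by Suresh et al. (2021). Our main lemma adapts to matrices the combination of the Margulis–Russo formula and hypercontractivity that underlies Dinur and Friedgut (2009). One lower bound adapts the secret sharing of Ito et al. (1987).

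Our results are statistical. We do not give an efficient optimizer, and we do not claim that the exponent in our bound on $|J|$ is optimal.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. For an operator $T$, we write $\|T\|_{\rm sp}$, $\|T\|_F$ and $\|T\|_*$ for its spectral, Frobenius and nuclear norms, and $\sigma_j(T)=\inf_{\operatorname{rank}F<j}\|T-F\|_{\rm sp}$. A $t$-random set contains each element independently with probability $t$.

Section 2 describes the model and the estimator, and Section 3 gives the main theorems. Section 4 treats classification, and Section 5 gives the lower bounds. All proofs are in the Supplementary Appendix.

## 2 Model and Estimation

### 2.1 Model set-up

Let $V$ be a set of $v$ nodes, spanning $d$ edges. Each subject has a network $x$ and a latent variable $z$, with values in standard Borel spaces. For $A\subseteq V$, let $x_A$ be the subnetwork induced on $A$.

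Sections 2 and 3 use only the fact that $x_A$ is a function of $x_B$ when $A\subseteq B$. They therefore also cover *edge masking*, where $V$ is the set of edges and $x_A$ lists the edges in $A$.

A *label* is any variable $y$ with $\mathbb E y^2\le1$ and $\mathbb E[y\mid x,z]=\mathbb E[y\mid z]$. For a square-integrable representation $f=f(x)\in\mathbb R^k$, define

$$
\mathcal E(f,A)=\sup_{y}\Big\{\min_{w\in\mathbb R^k}\mathbb E(y-w^\top f)^2-\mathbb E\big(y-\mathbb E[y\mid x_A]\big)^2\Big\}.
$$

This is the worst excess risk of a linear probe on $f$ over the Bayes predictor that sees $x_A$. An oracle that knows the joint law of $(x,z)$ can approach

$$
\omega_k=\inf_f\mathcal E(f,V).
$$

If $z$ takes at most $k$ values, then $\omega_k=0$. If the information

$$
R=\mathbb E_z\int\Big(\frac{dP_{x\mid z}}{dP_x}\Big)^2dP_x \tag{2.1}
$$

is finite, then $\omega_k\le R/k$. Both facts follow from (B.1) below.

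### 2.2 Construction of augmented views with adaptive masking

Fix $p\in(0,1/2)$ and put $\gamma=1/2-p$. A *mask* is a $p$-random set $A\subseteq V$. Given a set $J$ of nodes to hide, the two views are $x_{A\setminus J}$ and $x_{A^c}$. A node thus enters the first view with probability $0$ or $p$. Fixed masking takes $J=\emptyset$, and adaptive masking learns $J$.

### 2.3 Contrastive loss function

For disjoint $A,B$ and square-integrable encoders $f,g$ with values in $\mathbb R^k$, the spectral contrastive loss is

$$
\ell_{A,B}(f,g)=-2\,\mathbb E\langle f(x_A),g(x_B)\rangle+\mathbb E\langle f(x_A),g(x'_B)\rangle^2 ,
$$

where $x'$ is an independent subject. The *excess loss* is $\ell_{A,B}(f,g)-\inf\ell_{A,B}$.

The encoders may depend on $A$ and $J$, which we suppress in the notation. Put

$$
\mathcal L(J,f,g)=\mathbb E_A\,\ell_{A\setminus J,A^c}(f,g),\qquad \mathcal I(J)=-\inf_{f,g}\mathcal L(J,f,g).
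$$

The number $\mathcal I(J)\in[0,k]$ measures the information shared by the views. It depends only on the law of $x$.

### 2.4 Two-level estimation

The inner level minimizes the loss over the encoders. The outer level minimizes $\mathcal I(J)+\tau|J|$, so it hides any small group of nodes on which the shared information depends heavily. We call $(\hat J,\hat f,\hat g)$ an *$\eta$-solution* if

$$
\mathcal I(\hat J)+\tau|\hat J|\le\min_J\{\mathcal I(J)+\tau|J|\}+\eta,\qquad
\mathcal L(\hat J,\hat f,\hat g)\le-\mathcal I(\hat J)+\eta. \tag{2.2}
$$

Given $n$ independent subjects, let $\hat{\mathcal L}$ be the empirical loss. It averages over subjects in the first term and over pairs of distinct subjects in the second.

**Algorithm 1.** The inputs are the networks, $p$, $k$, $\tau$, and a class $\mathcal H$ of encoder pairs.

1. For each $J$ with $|J|\le k/\tau$, compute $\hat{\mathcal I}(J)=-\min_{(f,g)\in\mathcal H}\hat{\mathcal L}(J,f,g)$.
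2. Let $\hat J$ minimize $\hat{\mathcal I}(J)+\tau|J|$, and let $(\hat f,\hat g)$ be its encoders.
3. Draw one mask $A$, and represent every subject by $\hat f(x_{A\setminus\hat J})$.

## 3 Theoretical Guarantees

We first treat a mask distribution fixed in advance, and then the learned one. There is a single condition.

**Assumption 3.1.** For all disjoint $A,B$ and all functions $\phi(x_A)$ and $\phi'(x_B)$ of unit norm, $\mathbb E\operatorname{Cov}(\phi,\phi'\mid z)\le\zeta$.

Every model satisfies this for some $\zeta\in[0,1]$, and our bounds degrade linearly in $\zeta$. We have $\zeta=0$ whenever disjoint subnetworks are independent given $z$. An example is

$$
x_{uu'}=F_{uu'}(z,\alpha_u,\alpha_{u'},\xi_{uu'}),
$$

where the functions $F_{uu'}$ are arbitrary, and $z$, the node noises $\alpha_u$ and the edge noises $\xi_{uu'}$ are mutually independent.

We next define a nonlinear notion of coherence. Let $G_A$ be the operator $h\mapsto\mathbb E[\mathbb E[h\mid x_A]\mid z]$ on $L^2(z)$. Then $\langle h,G_Ah\rangle$ is the part of $\mathbb Eh^2$ explained by $x_A$. Let $P$ be the spectral projection of $G_V$ on $(\omega_k,\infty)$, which has rank at most $k$. On the range of $P$, set

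$$
H_A=PG_AP\,(PG_AP+\lambda I)^{-1}. \tag{3.1}
$$

For $\lambda=0$, this means the projection onto the range of $PG_AP$.

Let $t$ be uniform on $[(1-\gamma)/2,(1+\gamma)/2]$, and let $W$ be a $t$-random set. Define

$$
\nu=\sum_{u\in V}\mathbb E\|H_{W\cup\{u\}}-H_{W\setminus\{u\}}\|_F^2 .
$$

This plays the role of the sum of squared leverage scores, which the incoherence assumption of Dong et al. bounds by a small constant. Finally, for $\delta\in(0,1)$, put

$$
m=4k\Big(\frac{50k}{\gamma\delta}\Big)^{2/\gamma}. \tag{3.2}
$$

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Fix $\eta\ge0$ and take $\lambda=2\omega_k+2\zeta+\sqrt\eta$. Call a mask $A$ good for $J$ if every pair $(f,g)$ with excess loss at most $\eta$ on $(A\setminus J,A^c)$ satisfies*

$$
\mathcal E(f,A\setminus J)\le4\omega_k+3\zeta+\tfrac32\sqrt\eta .
$$

*(a) The mask is good for $J=\emptyset$ with probability at least $1-50\nu$.*

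*(b) Whatever the value of $\nu$, there is a set $J$ with $|J|\le m$ for which the mask is good with probability at least $1-\delta$.*

Coherence affects only the probability of drawing a good mask, and contributes no bias term. For example, suppose that $z$ takes $k$ values and $\zeta=0$. Then for a good mask, the Bayes predictor of every label from $x_{A\setminus J}$ is exactly linear in any exact minimizer $f$, however poorly the classes are separated.

Part (b) says that every model behaves like an incoherent one after at most $m$ hubs are hidden. However, the hubs are defined through $z$, and in general they cannot be found from unlabeled data (Theorem 5.2). Our main theorem shows that the learner does not need to find them.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $\epsilon,\delta\in(0,1)$, $\eta=\delta\epsilon^4/1000$ and $\tau=\eta/m$. For every $\eta$-solution $(\hat J,\hat f,\hat g)$, there is a set $J\supseteq\hat J$ with $|J|\le2km/\eta$ such that, with probability at least $1-2\delta$ over the mask,*

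$$
\mathcal E\big(\hat f(x_{A\setminus\hat J}),\,A\setminus J\big)\le4\omega_k+3\zeta+\epsilon .
$$

The set $J$ depends on neither the mask nor the label. For fixed $p$, the bound on its size is polynomial in $k/(\epsilon\delta)$ and free of $v$. The learner uses the same number of features as the oracle, and does not need to know $\omega_k$ or $\zeta$.

The next result turns this into a finite-sample guarantee.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $\mathcal H$ be finite, with $|\langle f,g\rangle|\le b$ for some $b\ge1$. Suppose that for each $J$ with $|J|\le k/\tau$, it contains a pair with $\mathcal L(J,f,g)\le-\mathcal I(J)+\eta/2$. If*

$$
n\ge Cb^4\eta^{-2}\Big\{\log|\mathcal H|+\frac k\tau\log(v+1)+\log\frac2\delta\Big\}
$$

*for an absolute constant $C$, then Algorithm 1 satisfies the bound of Theorem 3.2 with probability at least $1-3\delta$.*

As an example with edge masking, let the edges be binary and independent given a class $z\in\{1,\dots,k\}$. Suppose that every class has probability at least $1/b$, and that only $s$ edges depend on $z$. Softmax encoders then meet the approximation condition, and $n\ge\operatorname{poly}(b/(\epsilon\delta))\,s\log d$ subjects suffice (Appendix B.3). This is the same dependence on $s$ and $d$ as in Dong et al., although here the parameters need not be identifiable.

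## 4 Downstream Tasks

Theorem 3.2 already covers trait prediction. We now turn to subject classification. When the edges are conditionally independent, the restriction to part of the network can be removed.

Use edge masking with $p=1/3$. Split the edges into $A_1,A_2,A_3$ by independent uniform choices, and put $f_i=\hat f(x_{A_i\setminus\hat J})$.

**Theorem 4.1.** *Suppose the edges are independent given $z$, and the information $R$ in (2.1) is finite. In Theorem 3.2, take $k\ge R/\epsilon$. With probability at least $1-6\delta$ over the split, every label $y\in\{-1,1\}$ has a classifier*

$$
\hat y=\operatorname{sign}\big(\langle w,f_1\otimes f_2\otimes f_3\rangle-w_0\big)
$$

*such that*

$$
\mathbb P(\hat y\ne y)\le\inf_c\mathbb P\big(c(x_{V\setminus J})\ne y\big)+3(R^5\epsilon)^{1/9},
$$

*where the infimum is over all measurable classifiers.*

These classifiers have VC dimension at most $k^3+1$, so the number of labels needed does not grow with the network.

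If every edge has mutual information at most $\iota$ with $z$, then removing $J$ raises the Bayes error by at most $\sqrt{|J|\iota/2}$. This follows from conditional independence and Pinsker's inequality. With bounded $R$ and many weak edges, the classifier therefore approaches the Bayes error of the entire network, whatever the link functions are.

In the Gaussian setting of Theorem 4.1 of Dong et al., we have $R=\det(I+Q^{*\top}\Sigma^{*-1}Q^*)$, where $\Sigma^*$ is the noise covariance. This is bounded when the latent dimension is fixed. Their rate is faster than ours in that model. Their benchmark is the best linear classifier based on $Q^{*\top}x$, which under heteroskedastic noise is generally weaker than the Bayes classifier.

## 5 Comparison with Fixed Masking and Other Label-Free Methods

We first show that the outer level of the estimator is needed. Fixed masking can be biased even against the benchmark with the hubs removed.

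**Theorem 5.1.** *Use edge masking with a fixed $p$, and let $k=4$. There are models on $d\to\infty$ edges with $\zeta=\omega_4=0$ such that, with probability at least $p-o(1)$, some exact minimizer $(f,g)$ of $\ell_{A,A^c}$ satisfies*

$$
\mathcal E(f,A\setminus J)\ge1/27-o(1)\quad\text{whenever }|J|=o(d).
$$

We next show that both restrictions in the benchmark of Theorem 3.2 are necessary. A *label-free method* is any possibly random choice of $f(x)\in\mathbb R^k$ that depends only on the law of $x$. It may use unlimited unlabeled data, and $f$ may see the whole network.

**Theorem 5.2.** *Use node masking. Fix $k\ge3$, $v\ge2k$, and a label-free method.*

*(a) For every $\epsilon>0$, there is a model with $\zeta=\omega_k=0$ such that*

$$
\mathbb E\min_{|A|>v/2}\mathcal E(f,A)\ge1-\epsilon .
$$

*(b) There is a model with $\zeta=0$ and $\omega_k=1/64$, and a matching of $k-1$ edges, such that*

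$$
\mathbb E\min_A\mathcal E(f,A)\ge\tfrac18(1-k^2/d),
$$

*where the minimum is over node sets that contain an edge of the matching.*

Let $|J|$ be bounded and $v\to\infty$. The event $|A\setminus J|>v/2$ has probability tending to $1$ if $p>1/2$, and to $1/2$ if $p=1/2$. By part (a), a guarantee of the form in Theorem 3.2 is therefore possible if and only if $p<1/2$.

In part (b), we have $4\omega_k=1/16$. So for $\epsilon<1/16$, $\delta<1/2$ and large $v$, the set $J$ must meet all but $O_{p,\delta}(1)$ edges of the matching. Its size must grow at least linearly in $k$.

# Supplementary Appendix

## A Auxiliary Lemmas

**Lemma A.1** (Eckart–Young and Ky Fan). *Let $T$ be a bounded operator on a Hilbert space, and let $\Pi$ range over orthogonal projections of rank at most $k$. Then*

$$
\inf_\Pi\|(I-\Pi)T\|_{\rm sp}=\sigma_{k+1}(T),\qquad \sup_\Pi\|\Pi T\|_F^2=\Phi(T):=\sum_{j\le k}\sigma_j(T)^2 .
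$$

*The spectrum of $(T^*T)^{1/2}$ above $\sigma_{k+1}(T)$ consists of at most $k$ eigenvalues, counted with multiplicity.*

**Lemma A.2** (Poincaré and Margulis–Russo; O'Donnell, 2014, Chapter 8). *Let $W$ be a $t$-random set and $\varphi$ a real set function. Put $\partial_u\varphi(W)=\varphi(W\cup\{u\})-\varphi(W\setminus\{u\})$. Then*

$$
\operatorname{Var}\varphi\le t(1-t)\sum_u\mathbb E(\partial_u\varphi)^2,\qquad \frac{d}{dt}\mathbb E\varphi=\sum_u\mathbb E\,\partial_u\varphi .
$$

**Lemma A.3** (Hypercontractivity). *Let $t\in[1/4,3/4]$ and $\rho\in[0,1]$. Let $\hat\varphi(S)$ be the coefficients of $\varphi$ in the orthonormal product basis of the $t$-biased cube. Then*

$$
\sum_S\rho^{2|S|}\hat\varphi(S)^2\le\big(\mathbb E|\varphi|^{1+\rho}\big)^{2/(1+\rho)}.
$$

This follows from Lemma 3.2, Theorem 3.5 and Theorem A.2 of Diaconis and Saloff-Coste (1996), by duality. They give the stronger inequality with $1+\rho^{4\alpha}$ in place of $1+\rho$, where $\alpha=(1-2t)/\log\{(1-t)/t\}\ge1/4$ is the two-point log-Sobolev constant.

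## B Proofs for Section 3

Write $\omega=\omega_k$. Let $\Pi_A$ and $\Pi_z$ be the conditional expectations given $x_A$ and $z$, viewed as projections in $L^2$. Let $\Pi_f$ project onto the span of the coordinates of $f$. Put $S_A=\Pi_A\Pi_z$, so that $G_A=S_A^*S_A$ is increasing in $A$.

A label $y$ and its conditional mean $h=\Pi_zy$ have the same inner product with every function of $x$. Hence

$$
\mathcal E(f,A)=\sup_{h\in L^2(z),\,\|h\|\le1}\big\{\|S_Ah\|^2-\|\Pi_fh\|^2\big\}.
$$

This equals $\|(I-\Pi_f)S_A\|_{\rm sp}^2$ when $f$ is a function of $x_A$. By Lemma A.1,

$$
\omega=\sigma_{k+1}(S_V)^2,\qquad \|S_A(I-P)\|_{\rm sp}^2\le\omega\quad\text{for all }A. \tag{B.1}
$$

The kernel of $S_V$ is $dP_{x\mid z}/dP_x$, so $\|S_V\|_F^2=R$ and $\omega\le R/k$.

For disjoint $A,B$, let $T=\Pi_A\Pi_B$, and decompose

$$
T=S_APS_B^*+S_A(I-P)S_B^*+\Pi_A(I-\Pi_z)\Pi_B .
$$

The first term has rank at most $k$. The other two have norms at most $\omega$ and $\zeta$. Thus $\sigma_{k+1}(T)\le\omega+\zeta$.

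With $F=\sum_jf_j\otimes g_j$, the loss is $\|F\|_F^2-2\langle F,\Pi_fT\rangle$. Its minimum over $g$ is $-\|\Pi_fT\|_F^2=-\Phi(\Pi_fT)$. Therefore

$$
\inf\ell_{A,B}=-\Phi(T),\qquad \text{excess loss of }(f,g)\ge\Phi(T)-\Phi(\Pi_fT). \tag{B.2}
$$

### B.1 Proof of Theorem 3.1

We use three lemmas, which are proved in Section B.4. The first is the main step. It says that, outside a few hubs, the masked view nearly dominates the visible view in all directions at once.

**Lemma B.1.** *Let $H_A$, $A\subseteq V$, be symmetric matrices of a common order at most $k$, with $0\preceq H_A\preceq H_B\preceq I$ for $A\subseteq B$. Define $\nu$ and $m$ as in Section 3, and let $A$ be a mask.*

*(a) We have $H_A\preceq H_{A^c}+I/5$ with probability at least $1-50\nu$.*

*(b) There is a set $J$ with $|J|\le m$ such that $H_{A\setminus J}\preceq H_{A^c}+I/5$ with probability at least $1-\delta$.*

The matrices (3.1) satisfy the hypothesis, because $a\mapsto a/(a+\lambda)$ is operator monotone. The second lemma converts domination into a bound for all labels.

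**Lemma B.2.** *Let $\kappa\ge0$ and $\lambda=2\omega+2\zeta+\kappa$. Let $A,B$ be disjoint, with $H_A\preceq H_B+I/5$. Let $\Pi$ project onto a subspace of $L^2(x_A)$, with $\|(I-\Pi)\Pi_A\Pi_B\|_{\rm sp}\le\omega+\zeta+\kappa$. Then*

$$
\|(I-\Pi)S_A\|_{\rm sp}^2\le4\omega+3\zeta+\tfrac32\kappa .
$$

For an operator with $\sigma_{k+1}(T)\le\omega+\zeta$, let $[T]$ be the finite-rank operator obtained by replacing each singular value $\sigma$ with $(\sigma-\omega-\zeta)_+$. The third lemma is a stability bound that needs no eigengap.

**Lemma B.3.** *For such $T$ and any orthogonal projection $\Pi$,*

$$
\|[T]-[\Pi T]\|_F^2\le\Phi(T)-\Phi(\Pi T).
$$

Now let $T=\Pi_{A\setminus J}\Pi_{A^c}$, and let $(f,g)$ have excess loss at most $\eta$. Since $(I-\Pi_f)[\Pi_fT]=0$, Lemma B.3 and (B.2) give

$$
\|(I-\Pi_f)T\|_{\rm sp}\le\|T-[T]\|_{\rm sp}+\|[T]-[\Pi_fT]\|_F\le\omega+\zeta+\sqrt\eta .
$$

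By Lemma B.2 with $\kappa=\sqrt\eta$, the mask is good for $J$ whenever $H_{A\setminus J}\preceq H_{A^c}+I/5$. Both parts now follow from Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

Take $\kappa=\epsilon/3$ and $\lambda=2\omega+2\zeta+\kappa$.

*Step 1: the set $J$.* Apply Lemma B.1(b) to the family $A\mapsto H_{A\setminus\hat J}$. Let $J$ be the union of $\hat J$ and the resulting set. Then $|J\setminus\hat J|\le m$, and with probability at least $1-\delta$,

$$
H_{A\setminus J}\preceq H_{A^c}+I/5. \tag{B.3}
$$

Comparing $\hat J$ with $\emptyset$ in (2.2) gives $|\hat J|\le(k+\eta)/\tau$. Hence $|J|\le2km/\eta$.

*Step 2: the remaining hubs have little effect on the loss.* Put

$$
T=\Pi_{A\setminus\hat J}\Pi_{A^c},\qquad T'=\Pi_{A\setminus J}T,\qquad \Delta_A=\Phi(T)-\Phi(T')\ge0 .
$$

Comparing $\hat J$ with $J$ in (2.2) gives

$$
\mathbb E\Delta_A=\mathcal I(\hat J)-\mathcal I(J)\le\tau m+\eta=2\eta .
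$$

The excess loss $\eta_A$ of $(\hat f,\hat g)$ at the mask $A$ has mean at most $\eta$. By Markov's inequality, $\Delta_A+\eta_A\le3\eta/\delta$ with probability at least $1-\delta$.

From now on, assume this event and (B.3). Write $\hat\Pi=\Pi_{\hat f}$. Two applications of Lemma B.3 give

$$
\|(I-\hat\Pi)[T']\|_F\le\|[T']-[T]\|_F+\|[T]-[\hat\Pi T]\|_F\le\sqrt{\Delta_A}+\sqrt{\eta_A}\le\sqrt{6\eta/\delta}.
$$

*Step 3: comparison with hub-free features.* Let $\Pi'$ project onto the left singular vectors of $T'$ whose singular values exceed $\omega+\zeta+\kappa$. These vectors lie in $L^2(x_{A\setminus J})$, and $\|(I-\Pi')T'\|_{\rm sp}\le\omega+\zeta+\kappa$. Lemma B.2 gives

$$
\|(I-\Pi')S_{A\setminus J}\|_{\rm sp}^2\le4\omega+3\zeta+\epsilon/2. \tag{B.4}
$$

The corresponding singular values of $[T']$ exceed $\kappa$. So $\Pi'=[T']M$ for some $M$ with $\|M\|_{\rm sp}\le1/\kappa$, and

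$$
\|(I-\hat\Pi)\Pi'\|_{\rm sp}\le\kappa^{-1}\sqrt{6\eta/\delta}\le\epsilon/4. \tag{B.5}
$$

For $h\in L^2(z)$ with $\|h\|\le1$, it follows that

$$
\|\hat\Pi h\|^2\ge2\langle h,\hat\Pi\Pi'h\rangle-\|\hat\Pi\Pi'h\|^2\ge\|\Pi'h\|^2-\epsilon/2 .
$$

Also, $\|S_{A\setminus J}h\|^2-\|\Pi'h\|^2=\|(I-\Pi')S_{A\setminus J}h\|^2$. Combining these with (B.4) proves the theorem. ∎

For later use, (B.4) and (B.5) also give, when $\zeta=0$,

$$
\|(I-\hat\Pi)S_{A\setminus J}\|_{\rm sp}^2\le2(4\omega+\epsilon/2)+2(\epsilon/4)^2\le8\omega+2\epsilon. \tag{B.6}
$$

### B.3 Proof of Corollary 3.1

Each $\hat{\mathcal L}(J,f,g)$ is an unbiased U-statistic of order two, with kernel bounded by $3b^2$. There are at most $|\mathcal H|(v+1)^{k/\tau}$ of them. By the inequality of Hoeffding (1963) and a union bound, all are within $\eta/4$ of their means with probability at least $1-\delta$.

On this event, $\mathcal I(J)-3\eta/4\le\hat{\mathcal I}(J)\le\mathcal I(J)+\eta/4$, and the fitted encoders have loss at most $-\mathcal I(\hat J)+\eta$. The minimum in (2.2) is attained at a set with $|J|\le k/\tau$, because $0\le\mathcal I\le k$. So the output is an $\eta$-solution, and Theorem 3.2 applies. ∎

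We now verify the example. Let $\pi_j=\mathbb P(z=j)$, and let both encoders output $\mathbb P(z=j\mid\text{view})/\sqrt{\pi_j}$ for $j\le k$. Their inner product is the kernel of $T$ and lies in $[0,b]$. They therefore minimize the loss for every mask and every $J$.

Round the $\pi_j$ and the $ks$ relevant edge probabilities to a grid inside $(0,1)$. Choose the grid so that the law of $(x,z)$ moves by at most $\beta\le1/(2b)$ in total variation. Each posterior then moves by at most $4\beta$ in mean $\ell_1$ distance, and each $1/\pi_j$ by at most $2b^2\beta$. The inner products stay in $[0,2b]$, so the loss moves by $O(b^3\beta)$. Taking $\beta$ to be a small multiple of $\eta/b^3$, and listing all possible sets of $s$ edges, gives a class with $\log|\mathcal H|=O(ks\log(bd/\eta))$.

### B.4 Proofs of supporting lemmas

**Proof of Lemma B.1.** Let $t$ and $W$ be as in Section 3, so that $t\in[1/4,3/4]$ and $p<t<1-p$. Put

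$$
D_u=H_{W\cup\{u\}}-H_{W\setminus\{u\}},\qquad \mu_u=\mathbb E\operatorname{tr}D_u,\qquad \bar H=\mathbb EH_W .
$$

Then $0\preceq D_u\preceq I$. Averaging the Margulis–Russo formula for $\operatorname{tr}H_W$ over $t$ gives

$$
\sum_u\mu_u\le k/\gamma. \tag{B.7}
$$

We couple $W$ with the mask in two ways, with $t$ independent of $A$.

- In the first, $U=A$, and $W\supseteq U$ adds each other node independently with probability $(t-p)/(1-p)$.
- In the second, $U=A^c$, and $W\subseteq U$ keeps each node independently with probability $t/(1-p)$.

In each coupling, put $\tilde H_U=\mathbb E[H_W\mid U]$, which has mean $\bar H$. By monotonicity, $H_A\preceq\tilde H_U$ in the first and $H_{A^c}\succeq\tilde H_U$ in the second. Hence $H_A\preceq H_{A^c}+I/5$ as soon as $\|\tilde H_U-\bar H\|_F\le1/10$ in both.

Given $t$, the pairs $(1\{u\in U\},1\{u\in W\})$ are independent across $u$. Therefore

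$$
\tilde H_{U\cup\{u\}}-\tilde H_{U\setminus\{u\}}=\mathbb E[c_tD_u\mid U],
$$

where $c_t=\mathbb P(u\in W\mid u\in U,t)-\mathbb P(u\in W\mid u\notin U,t)\in[0,1]$. The Poincaré inequality, applied entrywise, gives

$$
\mathbb E\|\tilde H_U-\bar H\|_F^2\le\frac14\sum_u\Big\|\mathbb E\big[\|D_u\|_F\mid U\big]\Big\|^2. \tag{B.8}
$$

By Jensen's inequality, this is at most $\nu/4$. Chebyshev's inequality for the two couplings proves (a).

For (b), we bound (B.8) differently. Given $t$, let $\rho$ be the correlation of $1\{u\in U\}$ and $1\{u\in W\}$. In the two couplings, $\rho^2$ equals $\frac p{1-p}\cdot\frac{1-t}t$ and $\frac p{1-p}\cdot\frac t{1-t}$, respectively. Using $\frac{1-2a}{1+2a}\le\big(\frac{1-a}{1+a}\big)^2$ twice,

$$
\rho^2\le\frac{1-2\gamma}{1+2\gamma}\cdot\frac{1+\gamma}{1-\gamma}\le\frac{1-\gamma}{1+\gamma}\le\rho_0^2,\qquad \rho_0:=\frac{2-\gamma}{2+\gamma}.
$$

Conditioning on $U$ maps the basis function of $W$ indexed by $S$ to $\rho^{|S|}$ times the corresponding basis function of $U$. Put $q=1+\rho_0\in[1,2]$, so that $2/q=1+\gamma/2$. For fixed $t$, Lemma A.3 gives

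$$
\Big\|\mathbb E\big[\|D_u\|_F\mid U,t\big]\Big\|\le\big(\mathbb E[\|D_u\|_F^q\mid t]\big)^{1/q}\le\big(\mathbb E[\operatorname{tr}D_u\mid t]\big)^{1/q}.
$$

The last step uses $\|D_u\|_F^q\le\operatorname{tr}D_u^q\le\operatorname{tr}D_u$.

Average over $t$, using Minkowski's inequality and the concavity of $a^{1/q}$. This bounds the $u$th summand in (B.8) by $\mu_u^{1+\gamma/2}$. By (B.7) and Chebyshev's inequality,

$$
\mathbb P\big(H_A\not\preceq H_{A^c}+I/5\big)\le\frac{50k}\gamma\big(\max_u\mu_u\big)^{\gamma/2}. \tag{B.9}
$$

The right side is at most $\delta$ if $\max_u\mu_u\le\mu_0:=(\gamma\delta/(50k))^{2/\gamma}$.

Start from $J=\emptyset$. While the family $W\mapsto H_{W\setminus J}$ has a node with $\mu_u>\mu_0$, add that node to $J$. Each addition lowers $\mathbb E\operatorname{tr}H_{W\setminus J}\in[0,k]$ by $\mathbb E[t\operatorname{tr}D_u]\ge\mu_0/4$. The process therefore stops with $|J|\le4k/\mu_0=m$. Apply (B.9) to the final family, and use $H_{A^c\setminus J}\preceq H_{A^c}$. ∎

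**Proof of Lemma B.2.** It suffices to bound $\|\psi\|^2$, where $\psi=S_A^*\phi$ and $\phi\in L^2(x_A)$ is a unit vector with $\Pi\phi=0$.

The hypothesis on $\Pi$ gives $\|\Pi_B\phi\|\le\omega+\zeta+\kappa$. By Assumption 3.1, $\|S_B\psi\|\le\omega+2\zeta+\kappa$. By (B.1), $\|(I-P)\psi\|^2\le\omega$ and $\|S_B(I-P)\psi\|\le\omega$. Hence $\|S_BP\psi\|\le\lambda$.

Let $a=\|P\psi\|^2$. If $a>0$, put $e=P\psi/\sqrt a$. Since $\phi\otimes\phi\preceq I$, we have $a\,e\otimes e\preceq PG_AP$. Operator monotonicity gives

$$
\langle e,H_Ae\rangle\ge\frac a{a+\lambda}.
$$

On the other hand, $\langle e,G_Be\rangle\le\lambda^2/a$. Jensen's inequality for the spectral measure of $PG_BP$ gives

$$
\langle e,H_Be\rangle\le\frac\lambda{a+\lambda}.
$$

Both bounds remain valid for $\lambda=0$. Thus $(a-\lambda)/(a+\lambda)\le1/5$, that is, $a\le3\lambda/2$. We conclude that

$$
\|\psi\|^2\le\tfrac32\lambda+\omega=4\omega+3\zeta+\tfrac32\kappa .\qquad∎
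$$

**Proof of Lemma B.3.** Write $c=\omega+\zeta$, $F=[T]$ and $F'=[\Pi T]$. The operator $F'$ is defined because $\sigma_j(\Pi T)\le\sigma_j(T)$ for all $j$. Since $\Pi F'=F'$,

$$
\langle T,F'\rangle=\langle\Pi T,F'\rangle=\|F'\|_F^2+c\|F'\|_* .
$$

Since $\|T-F\|_{\rm sp}\le c$, we also have $\langle T-F,F'\rangle\le c\|F'\|_*$. Subtracting gives $\langle F,F'\rangle\ge\|F'\|_F^2$. Therefore

$$
\|F-F'\|_F^2\le\|F\|_F^2-\|F'\|_F^2=\sum_{j\le k}\big\{(\sigma_j(T)-c)_+^2-(\sigma_j(\Pi T)-c)_+^2\big\}.
$$

This is at most $\Phi(T)-\Phi(\Pi T)$, because $a^2-(a-c)_+^2$ is nondecreasing for $a\ge0$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Each $A_i$ is a mask with $p=1/3$. Also $\zeta=0$ and $\omega\le R/k\le\epsilon$. By (B.6), with probability at least $1-6\delta$,

$$
\|(I-\Pi_{f_i})S_{A_i\setminus J}\|_{\rm sp}^2\le10\epsilon,\qquad i=1,2,3. \tag{C.1}
$$

Assume this event, and fix a label $y\in\{-1,1\}$.

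*Step 1: change of measure.* Let $\mathbb Q$ be the product of the marginal laws of the three views $x_{A_i\setminus\hat J}$. Let $L_i^z$ and $\bar L_i^z$ be the likelihood ratios of $x_{A_i\setminus\hat J}$ and $x_{A_i\setminus J}$ given $z$, relative to their marginal laws. By Jensen's inequality, their squared norms are at most $R(z)=\int(dP_{x\mid z}/dP_x)^2dP_x$.

For $R_1>0$, put $h=\mathbb E[y\mid z]\,1\{R(z)\le R_1\}$, and define

$$
N=\mathbb E_z[hL_1^zL_2^zL_3^z],\qquad \bar N=\mathbb E_z[h\bar L_1^z\bar L_2^z\bar L_3^z].
$$

Under $\mathbb Q$, we have $\|N\|\le R_1^{3/2}$, and $\bar N$ is the conditional expectation of $N$ given $x_{V\setminus J}$. By conditional independence and Markov's inequality, every function $c(x_{V\setminus\hat J})\in[-1,1]$ satisfies

$$
\Big|\mathbb E[yc]-\int cN\,d\mathbb Q\Big|\le R/R_1. \tag{C.2}
$$

In particular, $\mathbb E[yc]\le\int|\bar N|\,d\mathbb Q+R/R_1$ for every classifier based on $x_{V\setminus J}$.

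*Step 2: trilinear approximation.* With the second and third views fixed, $\bar N$ is $S_{A_1\setminus J}$ applied to the function $z\mapsto h\bar L_2^z\bar L_3^z$. Apply (C.1), and integrate over those two views. In $L^2(\mathbb Q)$, this gives

$$
\|(I-\Pi_{f_1})\bar N\|^2\le10\epsilon R_1^2 .
$$

The same bound holds for the other two views. The three projections act on different factors of $\mathbb Q$, so they commute. Hence $\tilde N=\Pi_{f_1}\Pi_{f_2}\Pi_{f_3}\bar N$ is linear in $f_1\otimes f_2\otimes f_3$, and $\|\tilde N-\bar N\|^2\le30\epsilon R_1^2$.

*Step 3: rounding.* For $\beta>0$, let $\chi(a)$ be $a/\beta$ clipped to $[-1,1]$. This function is $1/\beta$-Lipschitz, and $a\chi(a)\ge|a|-\beta/4$. Therefore

$$
\int\chi(\tilde N)N\,d\mathbb Q\ge\int|\bar N|\,d\mathbb Q-\frac\beta4-\frac{(30\epsilon R_1^5)^{1/2}}\beta .
$$

For the best $\beta$, the two subtracted terms sum to $(30\epsilon R_1^5)^{1/4}$.

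Now $\chi(a)$ is the mean of $\operatorname{sign}(a-w_0)$ over $w_0$ uniform on $[-\beta,\beta]$. So some $\hat y=\operatorname{sign}(\tilde N-w_0)$ satisfies the same bound. A classifier $c$ has error $(1-\mathbb E[yc])/2$. By (C.2), the excess error of $\hat y$ is at most

$$
R/R_1+\tfrac12(30\epsilon R_1^5)^{1/4}.
$$

Choosing $R/R_1=(30\epsilon R^5)^{1/9}$ makes this $\frac32(30\epsilon R^5)^{1/9}\le3(R^5\epsilon)^{1/9}$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Let $z=(z_1,z_2)$, where $z_1\in\{-1,1\}$ and $z_2\in\{0,1\}$ are independent and uniform. One hub edge equals $z_1z_2$. Every other edge independently equals $z_1$ with probability $\log(3/2)/(pd)$, and equals $0$ otherwise. Then $\zeta=\omega_4=0$.

With probability tending to $p$, the mask contains the hub and has $(1+o(1))pd$ edges. In that case, the probability $\alpha$ that some other edge of $A$ reveals $z_1$ tends to $1/3$.

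The conditional law of $x_{A^c}$ depends only on $z_1$. So the range of $\Pi_A\Pi_{A^c}$ lies in the span of $f=(1,\mathbb E[z_1\mid x_A],0,0)$, and this $f$ belongs to an exact minimizer.

Consider the label $y=z_1(1-z_2-\alpha z_2)$. It has mean zero, and

$$
\mathbb E\big[y\,\mathbb E[z_1\mid x_A]\big]=\alpha/2-\alpha/2=0 .
$$

Thus $\Pi_fy=0$. If $|J|=o(d)$, the non-hub edges of $A\setminus J$ still reveal $z_1$ with probability $1/3+o(1)$. Since $\mathbb E[y\mid z_1]=z_1(1-\alpha)/2$, we get $\|\Pi_{A\setminus J}y\|^2\ge\frac13\cdot\frac19-o(1)$. ∎

### D.2 Proof of Theorem 5.2

(a) Take $K\ge k/\epsilon$, and draw $a$ uniformly from the group $\{-1,1\}^K$. For each node set $S$ with $|S|>v/2$, give every edge $e$ inside $S$ a share $a_{S,e}\in\{-1,1\}^K$. Draw these shares uniformly subject to $\prod_{e\subseteq S}a_{S,e}=a$, independently across $S$ given $a$. The value of an edge is the list of its shares. Then $x_A$ determines $a$ whenever $|A|>v/2$.

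Let $A,B$ be disjoint, and assume without loss of generality that $|B|\le v/2$. If a set $S$ has an edge inside $B$, it also has an edge from $B$ to $S\setminus B$, and this edge lies in neither view. So the shares of $S$ seen in $x_A$ or $x_B$ are independent, uniform, and independent of $a$. It follows that $x_B$ is independent of $(x_A,a)$.

For each $j\le K$, the choice $z=a_j$ therefore gives a model with $\zeta=\omega_k=0$. All these models have the same law of $x$, and hence the same law of $f$. The $a_j$ are orthonormal, so $\sum_j\|\Pi_fa_j\|^2\le k$. Some $j$ thus has $\mathbb E\|\Pi_fa_j\|^2\le\epsilon$. Take that model and the label $y=a_j$.

(b) Let all edges be independent uniform signs. For a matching $e_1,\dots,e_{k-1}$, let $z_j$ be $x_{e_j}$ multiplied by an independent sign of mean $8^{-1/2}$. The edges are independent given $z$, so $\zeta=0$. The operator $G_V$ has eigenfunctions $\prod_{j\in S}z_j$ with eigenvalues $8^{-|S|}$, so $\omega_k=1/64$.

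If $A$ contains $e_j$, the label $z_j$ shows that

$$
\mathcal E(f,A)\ge\tfrac18\big(1-\|\Pi_fx_{e_j}\|^2\big).
$$

The law of $f$ does not depend on the matching, and $\sum_e\|\Pi_fx_e\|^2\le k$. Averaging over a uniformly random matching shows that some matching has $\mathbb E\sum_j\|\Pi_fx_{e_j}\|^2\le k^2/d$. This matching satisfies the claim. ∎
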